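# A short proof of the primal–dual estimate for stochastic equilibria in traffic assignment models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the search for stochastic (logit) equilibria in the Beckmann and stable dynamics models. Gasnikov, Gasnikova, Dvurechensky, Ershov and Lagunovskaya showed that the composite fast gradient method, applied to the dual problem, reduces the duality gap at the rate $1/k^2$ without enumerating paths. We give a short self-contained proof of this result for the one-projection form of the method, assuming as they do that the dual problem has a solution. The proof follows a single function, the accumulated payoff of a zero-sum game. Each new term of this function vanishes at the newest pair of moves, so the induction takes one line. Both models are covered by substitutions into the resulting inequality. As in the original work, the operation counts concern BPR or stable dynamics costs, and path sets given by a length bound or by acyclic graphs.

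**Keywords:** composite fast gradient method, duality gap, fictitious play, equilibrium flow distribution.

## 1. Introduction

In [1] several methods were proposed for computing stochastic equilibria in transport networks. That paper has no numbered theorems. Its central result, which remains useful when the number of paths is exponentially large, is in its Section 5 (formula (7) and the gap estimate derived from it). After $k$ steps of the composite fast gradient method on the dual problem, the duality gap is at most $C\tilde L_2\breve R_2^2/A_k$, where $C\le10$ and $A_k\sim k^2$. A step costs $O(SHm)$ operations, or $O(Sm)$ on ordered graphs. The present note reproves this result with $C=8$ and $A_k=k(k+1)$.

The argument in [1] quotes a Lipschitz bound for the dual gradient and the primal–dual convergence theorem of the method. It then converts the accumulated linear models into a primal objective value. The follow-up [2] carries out this plan with the method of similar triangles [3, 4] and adds a separate argument for stable dynamics; see also [5]. The shortest complete route known to us combines [2] with the estimating-function induction of [3, Lemma 2]. Each step of that induction uses quadratic growth of the estimating function, convexity of both parts of the objective, a regrouping of linear models and the descent lemma. Another route regards acceleration as a game [6, 7]. In [7] a regret bound is proved for each player, using the Lipschitz gradient for one of them, and the two bounds are added. Recent work on accuracy certificates [8] again uses an induction on linear models.

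We keep the game but estimate neither regret. The accumulated payoff $W_k(x,u)$ is a function of the flows $x$ plus a function of the edge costs $u$. We prove one inequality for each variable and join them by the identity $W_k(x^k,u^k)=W_{k-1}(x^k,u^k)$. The conclusion $W_k\le0$ already contains both objectives. The convergence proof therefore uses no dual gradient, Lipschitz bound or linear models, and needs no conversion to the primal problem. It does not use strong duality either.

What is offered here is this organization of the proof; the method and the ingredients are known. The reading of the method as play against a forecast, with two quadratic terms cancelling, is that of Wang and Abernethy [7], the closest earlier work. The condition $W_k\le0$ is a relative of Nesterov's excessive gap condition [9]. The accumulated gap is a classical quantity in fictitious play [10] (see [11] for play with a forecast), and removing the last term of a sum is the device of the "be the leader" lemma [12]. The lemma of Section 2 consists of the inequalities of Gibbs and Hoeffding [13], and the derivation of part (c) of the theorem follows [5]. The graph computation goes back to Dial [14] and Nesterov [15]. Everything the theorem needs is proved below.

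Section 2 sets up the problem and Section 3 states the method and the theorem. Section 4 proves convergence, and Section 5 counts operations. The penalty method and the randomized method of [1] are separate results and are not treated.

## 2. Problem statement

Let $\langle V,E\rangle$ be a directed graph with $m$ edges and no isolated vertices. Each source–sink pair $w=(i,j)\in OD$, $i\ne j$, has a demand $d_w>0$ and a finite nonempty set $P_w$ of paths. The total number of paths is $n$. The column $\Theta_p$ of the matrix $\Theta$ records how many times the path $p$ uses each edge. Norms are Euclidean unless marked otherwise. Fix $\gamma>0$ and put

$$X=\Big\{x\ge0:\ \sum_{p\in P_w}x_p=d_w,\ w\in OD\Big\},\qquad \Omega(x)=\gamma\sum_{w}\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w}.$$

A stochastic equilibrium is a solution of

$$F(x)=\sigma(\Theta x)+\Omega(x)\to\min_{x\in X},\qquad \sigma(f)=\sum_{e\in E}\sigma_e(f_e).\tag{1}$$

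The two models differ in their edge costs $\tau_e$.

* **Beckmann model.** The function $\tau_e$ is continuous and nondecreasing on $[0,\infty)$, $\bar t_e=\tau_e(0)$, and $\sigma_e(f)=\int_0^f\tau_e(z)\,dz$. The standard example is the BPR function $\tau_e(f)=\bar t_e(1+\rho(f/c_e)^4)$ with positive parameters.
* **Stable dynamics.** Each edge has a capacity $c_e>0$. Here $\sigma_e(f)=\bar t_ef$ for $0\le f\le c_e$, and $\sigma_e(f)=+\infty$ for $f>c_e$. The cost is $\tau_e(f)=\bar t_e$ for $f<c_e$, and $\tau_e(c_e)=[\bar t_e,\infty)$.

In both cases we write $u\in\tau(g)$ when each $u_e$ is a value of $\tau_e$ at $g_e$. Let $\sigma^*(t)=\sup_{f\ge0}\{\langle f,t\rangle-\sigma(f)\}$. If $u\in\tau(g)$, monotonicity of the costs shows that the supremum for $\sigma^*(u)$ is attained at $g$. Thus, for all $g\ge0$ and all $t$,

$$\sigma^*(t)\ge\langle g,t\rangle-\sigma(g),\quad\text{with equality if }t\in\tau(g).\tag{2}$$

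Define the characteristic function $\Phi$ (written $\gamma\psi(t/\gamma)$ in [1]) and the logit flows by

$$\Phi(t)=\gamma\sum_wd_w\ln\sum_{p\in P_w}e^{-\langle\Theta_p,t\rangle/\gamma},\qquad x_p(t)=d_w\frac{e^{-\langle\Theta_p,t\rangle/\gamma}}{\sum_{q\in P_w}e^{-\langle\Theta_q,t\rangle/\gamma}},\quad p\in P_w.$$

The dual problem is

$$Q(t)=\Phi(t)+\sigma^*(t)\to\min_{t\in T},\qquad T=\{t\ge\bar t:\ \sigma^*(t)<\infty\}.\tag{3}$$

The constant $\tilde L_2$ of [1] will be denoted by

$$L=\frac1\gamma\sum_wd_w\max_{p\in P_w}\|\Theta_p\|^2.$$

We need one fact about logit choice: drivers who respond to slightly wrong costs lose only a quadratic amount.

**Lemma.** *Let $D(x,t)=\Omega(x)+\langle\Theta x,t\rangle+\Phi(t)$. For all $x\in X$ and $t,y\in\mathbb R^m$,*

$$D(x,t)\ge0,\qquad D(x(y),t)\le\frac L4\|t-y\|^2.\tag{4}$$

*In particular, $D(x(t),t)=0$.*

**Proof.** Take logarithms in the definition of $x_p(t)$ and use $a\ln(a/b)\ge a-b$:

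$$D(x,t)=\gamma\sum_px_p\ln\frac{x_p}{x_p(t)}\ge\gamma\sum_p\big(x_p-x_p(t)\big)=0.$$

Now let $x=x(y)$ and fix $w$. Draw $p\in P_w$ with probability $x_p(y)/d_w$. Put $\xi_p=\langle\Theta_p,y-t\rangle/\gamma$ and $\varphi(s)=\ln\mathbb Ee^{s\xi}$. Since $x_p(t)/x_p(y)=e^{\xi_p}/\mathbb Ee^{\xi}$, the pair $w$ contributes to $D$ the amount

$$\gamma d_w\big(\varphi(1)-\varphi'(0)\big)=\tfrac12\gamma d_w\varphi''(s)\quad\text{for some }s\in(0,1).$$

The number $\varphi''(s)$ is the variance of $\xi$ under the law reweighted by $e^{s\xi}$. A variance is at most a quarter of the squared range, so

$$\varphi''(s)\le\frac{\|t-y\|^2}{4\gamma^2}\max_{p,q\in P_w}\|\Theta_p-\Theta_q\|^2\le\frac{\|t-y\|^2}{2\gamma^2}\max_{p\in P_w}\|\Theta_p\|^2.$$

The last step uses $\langle\Theta_p,\Theta_q\rangle\ge0$. Summing over $w$ finishes the proof. ∎

Adding (2) to $D\ge0$ gives

$$Q(t)+\Omega(x)+\sigma(g)\ge\langle g-\Theta x,t\rangle.\tag{5}$$

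For $g=\Theta x$ this is weak duality, $Q(t)+F(x)\ge0$. Hence the gap $Q(t)+F(x)$ bounds the errors in (1) and (3) simultaneously.

## 3. The composite method for problem (3)

Let $a_k=2k$, $A_k=a_1+\dots+a_k=k(k+1)$ and $\theta_k=a_k/A_k=2/(k+1)$. Start from $u^0=\tilde t^0=\bar t$ and $\bar f^0=0$. For $k=1,2,\dots$ compute

$$\begin{aligned}
&t^k=(1-\theta_k)\tilde t^{k-1}+\theta_ku^{k-1},\\
&\bar f^k=(1-\theta_k)\bar f^{k-1}+\theta_k\Theta x(t^k),\\
&g^k\text{ and }u^k\in\tau(g^k)\quad\text{such that}\quad A_k(\bar f^k-g^k)=2L(u^k-\bar t),\\
&\tilde t^k=(1-\theta_k)\tilde t^{k-1}+\theta_ku^k.
\end{aligned}\tag{6}$$

The third line splits over the edges. In the Beckmann model it reads

$$g_e+\frac{2L}{A_k}\big(\tau_e(g_e)-\bar t_e\big)=\bar f_e^k.$$

The left side is continuous and strictly increasing from $0$ to $\infty$, so there is exactly one root $g_e\ge0$. For BPR functions the equation is a quartic. In stable dynamics, $g^k=\min\{\bar f^k,c\}$ and $u^k=\bar t+\frac{A_k}{2L}(\bar f^k-c)_+$.

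The recursions are not written out in [1]. Scheme (6) is the composite fast gradient method in the similar triangles form [3, 4] adopted in [2], here with a fixed $L$ (see Remark 1). It uses neither the target accuracy nor the size of the solution.

Put $x^k=x(t^k)$ and

$$\bar x^k=\frac1{A_k}\sum_{i=1}^ka_ix^i,\qquad\bar\Omega_k=\frac1{A_k}\sum_{i=1}^ka_i\Omega(x^i).$$

Then $\bar f^k=\Theta\bar x^k$ and $\tilde t^k=A_k^{-1}\sum_{i=1}^ka_iu^i\in T$. By convexity, $\Omega(\bar x^k)\le\bar\Omega_k$. The path vectors $x^k$ and $\bar x^k$ are never stored.

For the operation count we consider the two kinds of path sets used in [1].

* **General case.** $P_w$ consists of all routes from source to sink with at most $H$ edges, repetitions allowed. Here $S$ is the number of sources or the number of sinks, whichever is smaller.
* **Ordered case.** For each of the $S$ sinks $j$, the admissible paths to $j$ are all the paths from its sources to $j$ in a given acyclic graph $G_j$ of size $O(m)$. Each edge of $G_j$ is a copy of an edge of $E$ or an auxiliary edge of zero cost.

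**Theorem.** *Suppose that (3) has a solution $t^*$, and let $\tilde R^2=\frac12\|t^*-\bar t\|^2$. For every $k\ge1$, method (6) has the following properties.*

*(a) In both models,*

$$Q(\tilde t^k)-Q(t^*)\le\frac{2L\tilde R^2}{A_k}.$$

*(b) In the Beckmann model, let $\Delta_k=Q(\tilde t^k)+\sigma(\bar f^k)+\bar\Omega_k$ and $\breve R_k^2=\max\{\tilde R^2,\frac12\|\tau(\bar f^k)-t^*\|^2\}$. Then*

$$0\le Q(\tilde t^k)+F(\bar x^k)\le\Delta_k\le\frac{L\|\tau(\bar f^k)-\bar t\|^2}{A_k}\le\frac{8L\breve R_k^2}{A_k}.\tag{7}$$

*(c) In both models, let $v^k=\bar f^k-g^k$ and $F_k=\Omega(\bar x^k)+\sigma(g^k)+\langle v^k,\bar t\rangle$. Then*

$$\|v^k\|\le\frac{4L\|t^*-\bar t\|}{A_k},\qquad-\frac{8L\tilde R^2}{A_k}\le Q(\tilde t^k)+F_k\le0.$$

*In stable dynamics, $v^k=(\bar f^k-c)_+$ is the capacity violation and $F_k=\langle\bar f^k,\bar t\rangle+\Omega(\bar x^k)$ is the objective value at $\bar x^k$ with the capacities disregarded.*

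*(d) For BPR costs and for stable dynamics, one step takes $O(SHm)$ operations in the general case and $O(Sm)$ in the ordered case. This includes computing $Q(\tilde t^k)$ and, for BPR costs, the stopping criterion $\Delta_k$. Exponentials, logarithms and radicals count as single operations.*

## 4. Using the accumulated payoff

Consider the zero-sum game in which the drivers choose $x\in X$, the network chooses $u\in T$, and the drivers pay

$$K(x,u)=\Omega(x)+\langle\Theta x,u\rangle-\sigma^*(u).$$

Define

$$W_k(x,u)=\sum_{i=1}^ka_i\big[K(x^i,u)-K(x,u^i)\big]-L\|u-\bar t\|^2.$$

We show that $W_k\le0$ on $X\times T$.

**Dependence on $u$.** Up to terms free of $u$, the function $W_k$ equals $A_k(\langle\bar f^k,u\rangle-\sigma^*(u))-L\|u-\bar t\|^2$. By (2), $\sigma^*(u)-\sigma^*(u^k)\ge\langle g^k,u-u^k\rangle$. The third line of (6) therefore gives

$$\begin{aligned}W_k(x,u)-W_k(x,u^k)&\le2L\langle u^k-\bar t,u-u^k\rangle-L\|u-\bar t\|^2+L\|u^k-\bar t\|^2\\&=-L\|u-u^k\|^2.\end{aligned}\tag{8}$$

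This also holds for $k=0$, because $u^0=\bar t$.

**Dependence on $x$.** Up to terms free of $x$, the function $W_k$ equals $-A_kD(x,\tilde t^k)$. We have $\tilde t^k-t^k=\theta_k(u^k-u^{k-1})$ and $A_k\theta_k^2\le4$. So for $k\ge1$ the lemma gives

$$W_k(x,u)-W_k(x^k,u)\le A_kD(x(t^k),\tilde t^k)\le L\|u^k-u^{k-1}\|^2=:\delta_k.\tag{9}$$

**Induction.** The $k$-th term of $W_k$ vanishes at $(x^k,u^k)$. Hence

$$W_k(x,u)\overset{(8),(9)}{\le}W_k(x^k,u^k)+\delta_k=W_{k-1}(x^k,u^k)+\delta_k\overset{(8)}{\le}W_{k-1}(x^k,u^{k-1}).\tag{10}$$

Since $W_0\le0$ everywhere, the same is true of every $W_k$.

Now take $x=x(\tilde t^k)$, for which $\Omega(x)+\langle\Theta x,\tilde t^k\rangle=-\Phi(\tilde t^k)$. By convexity, $\sum_ia_i\sigma^*(u^i)\ge A_k\sigma^*(\tilde t^k)$. Dividing $W_k(x,u)\le0$ by $A_k$, we obtain

$$Q(\tilde t^k)+\bar\Omega_k+\langle\bar f^k,u\rangle-\sigma^*(u)\le\frac{L\|u-\bar t\|^2}{A_k}\qquad\text{for all }u\in T.\tag{11}$$

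Parts (a)–(c) correspond to three choices of $u$. In each we use $\Omega(\bar x^k)\le\bar\Omega_k$.

**Proof of (a).** Take $u=t^*$. Since $D(\bar x^k,t^*)\ge0$, the left side of (11) is at least $Q(\tilde t^k)-Q(t^*)$. ∎

**Proof of (b).** Take $u=\tau(\bar f^k)$. By (2), the left side of (11) equals $\Delta_k$. The first inequality of (7) is weak duality. The last follows from

$$\|\tau(\bar f^k)-\bar t\|\le\|\tau(\bar f^k)-t^*\|+\|t^*-\bar t\|\le2\sqrt2\,\breve R_k.\qquad∎$$

**Proof of (c).** Take $u=u^k=\bar t+\frac{A_k}{2L}v^k$. By (2), $\langle\bar f^k,u^k\rangle-\sigma^*(u^k)=\sigma(g^k)+\langle v^k,u^k\rangle$. Therefore

$$-\|v^k\|\,\|t^*-\bar t\|\overset{(5)}{\le}Q(t^*)+F_k\le Q(\tilde t^k)+F_k\overset{(11)}{\le}-\frac{A_k}{4L}\|v^k\|^2.$$

Comparing the two ends bounds $\|v^k\|$. Substituting this bound into the left end gives the remaining claim. ∎

## 5. Computing the characteristic function on the graph

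**Proof of (d).** Begin with the ordered case and fix a sink $j$. Give each edge of $G_j$ the weight $z_e=\exp(-t_e/\gamma)$, with weight $1$ on auxiliary edges. The weight of a path is the product of its edge weights. Let $Z_{ab}$ be the total weight of the paths from $a$ to $b$, with $Z_{aa}=1$. Put $r_i=d_{ij}/Z_{ij}$ if $(i,j)\in OD$, and $r_i=0$ otherwise. Put $Y_a=\sum_ir_iZ_{ia}$.

Splitting off the first or the last edge of a path gives

$$Z_{aj}=\mathbf 1_{\{a=j\}}+\sum_{e=(a\to b)}z_eZ_{bj},\qquad Y_b=r_b+\sum_{e=(a\to b)}Y_az_e.$$

One backward pass and one forward pass in topological order compute all these numbers, in time linear in the size of $G_j$.

The sink $j$ contributes $\gamma\sum_{i:(i,j)\in OD}d_{ij}\ln Z_{ij}$ to $\Phi(t)$. The paths from $i$ to $j$ through $e=(a\to b)$ have total weight $Z_{ia}z_eZ_{bj}$, so the logit flow towards $j$ on this edge is $Y_az_eZ_{bj}$. Summing over sinks and over copies of each edge yields $\Phi(t)$ and $\Theta x(t)$ in $O(Sm)$ operations.

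The general case reduces to this one. Take vertices $(a,l)$ with $a\in V$ and $0\le l\le H$. For each edge $a\to b$ and each $l\ge1$, draw a copy $(a,l-1)\to(b,l)$. Join all the vertices $(j,l)$ to a new sink by auxiliary edges. This graph is acyclic and has size $O(Hm)$. Its paths from $(i,0)$ to the new sink correspond bijectively to $P_{(i,j)}$. The total cost is thus $O(SHm)$. To group by sources instead of sinks, reverse all edges.

The rest of (6) takes $O(m)$ operations. The number $\bar\Omega_k$ is updated using

$$\Omega(x^k)=-\Phi(t^k)-\langle\Theta x^k,t^k\rangle,\tag{12}$$

which is the identity $D(x^k,t^k)=0$. Finally, $Q(\tilde t^k)$ needs one more evaluation of $\Phi$, and $\sigma$, $\sigma^*$ are explicit. For $t_e\ge\bar t_e$, the edge term of $\sigma^*$ is $c_e(t_e-\bar t_e)$ in stable dynamics and $\frac45c_e(t_e-\bar t_e)^{5/4}(\rho\bar t_e)^{-1/4}$ for BPR costs. ∎

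Under the assumptions of (d), the objective errors in (a) and (c) are therefore at most $\varepsilon$ after $\lceil\sqrt{8L\tilde R^2/\varepsilon}\,\rceil$ steps. For $\varepsilon\le L\tilde R^2$ this amounts to

$$O\Big(SHm\sqrt{L\tilde R^2/\varepsilon}\Big)\ \text{ operations, or }\ O\Big(Sm\sqrt{L\tilde R^2/\varepsilon}\Big)\ \text{ in the ordered case.}$$

The criterion $\Delta_k\le\varepsilon$ holds as soon as $k\ge\sqrt{8L\breve R_k^2/\varepsilon}$. The radii $\breve R_k$ are bounded, since $\bar f^k$ lies in the compact set $\Theta X$. These are the estimates of [1], and the number of paths does not appear in them.

**Remark 1.** For comparison with [1–3], note that $\nabla\Phi(t^i)=-\Theta x^i$. By (12), the averaged linear model used in those papers is

$$\frac1{A_k}\sum_{i=1}^ka_i\big[\Phi(t^i)+\langle\nabla\Phi(t^i),u-t^i\rangle\big]+\sigma^*(u)=-\bar\Omega_k-\langle\bar f^k,u\rangle+\sigma^*(u).$$

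By (8), $u^k$ minimizes this model plus $L\|u-\bar t\|^2/A_k$, which is the defining step of the method of similar triangles. In the Beckmann model the minimum of the model itself is $-\bar\Omega_k-\sigma(\bar f^k)$, by (2). So $\Delta_k$ is exactly the left side of formula (7) of [1], and that formula has been proved as well.

**Remark 2.** The radius $\breve R_k$ depends on the iterates, as it does in [1]. It cannot be replaced by $\tilde R$ in (7).

Take two parallel edges with $d_w=\gamma=1$, $\tau_1(f)=1+\kappa f^4$ and $\tau_2(f)=1+f^4$, where $\kappa\ge1$. Then $L=1$. The optimality condition $t^*=\tau(x(t^*))$ gives $t_2^*\le2$ and $t_1^*-1\le\kappa e^{4(2-t_1^*)}$. Hence $t_1^*\le2+\frac14\ln\kappa$ and $\tilde R=O(1+\ln\kappa)$.

On the other hand, $x^1=(\frac12,\frac12)$, so $\bar f_1^k\ge1/A_k$. The gap is then at least $F(\bar x^k)-F((0,1))\ge\kappa/(5A_k^5)-1$. Bringing it below $1$ takes at least of order $\kappa^{1/10}$ steps. Part (c) is the primal guarantee that holds with $\tilde R$ alone.

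**Remark 3.** Exchanging the players' roles in (10) gives the path-based rate of [1, Section 3]; this is not needed for the theorem. In the Beckmann model, suppose that $\sigma(\Theta x)$ has an $L_1$-Lipschitz gradient on $X$ in the norm $\|x\|_\circ=(\sum_w\|(x_p)_{p\in P_w}\|_1^2)^{1/2}$. Replace the last term of $W_k$ by $-d_1(x)$, where

$$0\le d_1(x)=\sum_wd_w\sum_{p\in P_w}x_p\ln\frac{|P_w|x_p}{d_w}\le R^2=\sum_wd_w^2\ln|P_w|.$$

By Pinsker's inequality, $d_1$ and $\Omega$ are strongly convex in this norm with moduli $1$ and $\mu=\gamma/\max_wd_w$. As in [3], choose positive weights with $L_1a_k^2=A_k(1+\mu A_{k-1})$, where $A_k=a_1+\dots+a_k$. Let $x^k$ maximize $W_k$ in $x$ for $k\ge0$, and let

$$u^k=\tau(\Theta\hat x^k),\qquad\hat x^k=\frac1{A_k}\Big(\sum_{i=1}^{k-1}a_ix^i+a_kx^{k-1}\Big).$$

Strong convexity replaces (8) by $W_k(x,u)-W_k(x^k,u)\le-\frac{1+\mu A_k}2\|x-x^k\|_\circ^2$. By (2) and smoothness, (9) is replaced by

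$$\begin{aligned}W_k(x,u)-W_k(x,u^k)&\le A_k\big[\sigma(\Theta\bar x^k)-\sigma(\Theta\hat x^k)-\langle u^k,\Theta(\bar x^k-\hat x^k)\rangle\big]\\&\le\frac{1+\mu A_{k-1}}2\|x^k-x^{k-1}\|_\circ^2.\end{aligned}$$

Chain (10), with $x$ and $u$ exchanged, again gives $W_k\le0$. The substitutions that led to (b) now give $Q(\tilde t^k)+F(\bar x^k)\le R^2/A_k$. Moreover,

$$\sqrt{A_k}-\sqrt{A_{k-1}}\ge\frac{a_k}{2\sqrt{A_k}}=\frac12\sqrt{\frac{1+\mu A_{k-1}}{L_1}}.$$

Thus $A_k\ge k^2/(4L_1)$, which is the step count in formula (3) of [1]. Also $A_k\ge(1+\frac12\sqrt{\mu/L_1})^2A_{k-1}$, which gives a linear rate of the type of its formula (4).

Finally, the theorem applies to ordinary Beckmann equilibria through regularization, as in [1]. Assume that some pair has more than one path, and take $\gamma=\varepsilon/(2\sum_wd_w\ln|P_w|)$. Then $-\varepsilon/2\le\Omega\le0$ on $X$, so a gap of $\varepsilon/2$ gives an $\varepsilon$-minimizer of $\sigma(\Theta x)$. With $M^2=(\sum_wd_w)^2\max_p\|\Theta_p\|^2$ we have $L\le2M^2\ln n/\varepsilon$. By (7) it suffices that $k\ge\sqrt{32\ln n}\,M\breve R_k/\varepsilon$, where $\breve R_k$ refers to the regularized problem.
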